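# A Short Proof That Noise Injection Irons Out Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

Evaluating stochastic gradients at randomly displaced points can carry SGD past shallow local minima. Mishchenko and Stich made this precise for objectives that are the sum of a smooth Polyak–Łojasiewicz (PL) function and a bounded rough function.

We give a short, self-contained proof of their theorem. Only the rough part of the gradient is averaged, so the smoothed objective never appears, and neither do the estimates for the bias and variance of its gradient oracle. The proof also gives a smaller error floor and an iteration count free of the dimension and the noise level. The printed theorem is missing a square and is false without it. We prove the corrected statement for all noise levels, and the printed one on a range that is optimal up to a constant factor.

## 1. Introduction

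Training losses in machine learning often combine a benign global shape with small-scale oscillations. One remedy is to perturb the parameters by Gaussian noise before each gradient evaluation. Mishchenko and Stich [8, Theorem 5] showed that this method reaches a neighborhood of the optimal value when $f=\hat f+\omega$, with $\hat f$ smooth and PL, and $\omega$ bounded and Lipschitz.

In this note, we reprove their result by splitting the stochastic gradient differently. The usual split is into its mean and a fluctuation, and each must then be estimated for both $\hat f$ and $\omega$. We leave the gradient of $\hat f$ at the point where it was sampled. The whole proof is one integration by parts (Lemma 1) and one completed square (Appendix A). The rest of the note compares the outcome with the statement in [8].

**Related Work.** The proof in [8] works with the smoothed objective $f_\zeta(x)=\mathbb E[f(x+\zeta u)]$. It uses three auxiliary results: a gradient approximation bound imported from Nesterov and Spokoiny [9], a bound on the smoothed rough part, and a variance lemma.

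The shortest alternative we know is to combine the biased-SGD theorem of Ajalloeian and Stich [1, Theorem 6] with the bias estimate of Berahas et al. [2, (2.10)] and the variance lemma of [8]. Vardhan and Stich [13] follow the same scheme, with the bias and variance bounds taken as hypotheses. Inexact oracles in general are surveyed in [3].

Our tools are all known. Lemma 1 is a standard consequence of Gaussian integration by parts [11], and Jin et al. [4] use an estimate of this kind for the same purpose. Comparing a gradient at a displaced point with the gradient at the iterate is the idea behind perturbed iterate analysis [7, 12]. The final recursion is the usual PL argument [5, 10]. Our contribution is the split (5), which lets these tools replace the bias and variance analysis of $f_\zeta$.

## 2. Problem and assumptions

The goal is to minimize

$$f(x)=\mathbb E[f(x;\xi)]=\hat f(x)+\omega(x),\qquad x\in\mathbb R^d,$$

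where the algorithm does not know the decomposition. Write $f_{\inf}$ and $\hat f_{\inf}$ for the infima of $f$ and $\hat f$, both finite. The assumptions are those of [8].

**Assumption 1** *For all $x,y$,*

$$\|\nabla\hat f(y)-\nabla\hat f(x)\|\le L\|y-x\|,\tag{1}$$

*and hence*

$$\hat f(y)\le\hat f(x)+\langle\nabla\hat f(x),y-x\rangle+\tfrac L2\|y-x\|^2.\tag{2}$$

**Assumption 2** *For some $\mu>0$ and all $x$,*

$$\tfrac12\|\nabla\hat f(x)\|^2\ge\mu\,(\hat f(x)-\hat f_{\inf}).\tag{3}$$

**Assumption 3** *We have $|\omega|\le e_0$, and the Clarke subgradients of $\omega$ have norm at most $e_1$. Thus $\omega$ is $e_1$-Lipschitz, and almost everywhere $\nabla\omega$ exists and satisfies $\|\nabla\omega\|\le e_1$.*

We take $\mu\le L$. This follows from (2) and (3) unless $\hat f$ is constant, in which case $f-f_{\inf}\le2e_0$ and there is nothing to prove.

## 3. Smoothing only the rough part

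**Algorithm 1** SGD with noise injection

> **Input:** $x_0\in\mathbb R^d$, stepsize $\gamma>0$, noise level $\zeta>0$
>
> **for** $k=0,1,2,\dots$
>
> 1. Draw $\xi_k$ and $u_k\sim\mathcal N(0,\mathbf I)$, independently of each other and of the past.
> 2. Set $x_{k+1}=x_k-\gamma\nabla f(x_k+\zeta u_k;\xi_k)$.

Given the iterate $x$, the query point $y=x+\zeta u$ has a density, so $f$ is almost surely differentiable at $y$. Define

$$m=\mathbb E_u[\nabla\omega(x+\zeta u)],\tag{4}$$

and split the stochastic gradient as

$$\nabla f(y;\xi)=\underbrace{\nabla\hat f(y)+m}_{p}\;+\;\underbrace{\big[\nabla f(y;\xi)-\nabla f(y)\big]+\big[\nabla\omega(y)-m\big]}_{n}.\tag{5}$$

The vector $p$ is random and may be correlated with $n$. This does no harm, because their inner product enters the descent inequality only at order $\gamma^2$.

## 4. Convergence of SGD with noise injection

The last assumption concerns the sampling noise. It is also used in the proof of [8, Theorem 5].

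**Assumption 4** *Wherever $f$ is differentiable, $\nabla f(x;\xi)$ has mean $\nabla f(x)$, and $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.*

### 4.1. Bias left by the rough part

**Lemma 1** *For every $x$, the vector (4) satisfies $\|m\|\le e_0/\zeta$.*

**Proof** Since $\omega$ is bounded and Lipschitz, we may integrate by parts against the Gaussian density in each coordinate. This gives $\zeta m=\mathbb E[\omega(x+\zeta u)\,u]$. Take the inner product with $m$ and use $\langle m,u\rangle\sim\mathcal N(0,\|m\|^2)$:

$$\zeta\|m\|^2\le e_0\,\mathbb E|\langle m,u\rangle|\le e_0\|m\|.\qquad\blacksquare$$

### 4.2. The convergence guarantee

Fix $\Delta>0$ with $\hat f(x_0)-\hat f_{\inf}\le\Delta$, and put

$$V=\sigma^2+e_1^2,\qquad B=\frac1\mu\Big(dL^2\zeta^2+\frac{e_0^2}{\zeta^2}\Big),\qquad\gamma(\varepsilon)=\frac1{2L}\cdot\frac{\mu\varepsilon}{\mu\varepsilon+V}.\tag{6}$$

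**Theorem 2** *Under Assumptions 1–4, for every $\varepsilon>0$, Algorithm 1 with $\gamma=\gamma(\varepsilon)$ satisfies*

$$\mathbb E[f(x_k)-f_{\inf}]\le\varepsilon+B+2e_0\qquad\text{for all }\ k\ge\frac{2L}\mu\Big(1+\frac V{\mu\varepsilon}\Big)\log\frac{2\Delta}\varepsilon.\tag{7}$$

The proof is in Appendix A. To compare with [8], let $\beta=\frac\zeta2L(d+3)^{3/2}$. Theorem 5 there asserts, with $b=\beta$, that some stepsize $\gamma\le1/L$ gives

$$\mathbb E[f(x_k)-f_{\inf}]\le\varepsilon+\frac1\mu\Big(b+d\frac{e_0^2}{\zeta^2}\Big)+2e_0\tag{8}$$

after

$$k=\mathcal O\Big(\frac L\mu\log\frac1\varepsilon+\frac L\mu\,\frac{\sigma^2+dL^2\zeta^2+e_1^2}\varepsilon\Big)\tag{9}$$

iterations. Its proof uses $\beta$, which bounds a norm, as a bound on the square of that norm. The correct statement therefore has $b=\beta^2$, and Section 5 shows that $b=\beta$ is false in general.

**Corollary 3 (Theorem 5 of [8])** *Under Assumptions 1–4, for every $\zeta>0$ and $0<\varepsilon\le\frac12$, some constant stepsize $\gamma\le1/L$ achieves (8) with $b=\beta^2$ after (9) iterations. The same holds with $b=\beta$ if $L\zeta<(d+3)^{3/2}/(2d)$. The constant hidden in (9) does not depend on $\varepsilon$.*

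The hidden constant does depend on the problem data; Appendix B makes this explicit. No proof can make it absolute, as Section 5 shows. With absolute constants, the recursion in [8] yields the count in (7) with the larger quantity $V+dL^2\zeta^2$ in place of $V$.

**Remark 4** *The statement in [8] writes $\zeta_k$ for the noise level, but its proof treats this as constant. For a deterministic schedule $(\zeta_j)$, Theorem 2 and its proof hold with $B$ replaced by its largest value over $\zeta_0,\dots,\zeta_{k-1}$. Decreasing stepsizes also remove the logarithm from the $1/\varepsilon$ term in (7); see Appendix C.*

If $e_0>0$, the best noise level in (6) is $\zeta^2=e_0/(L\sqrt d)$, which gives $B=2\sqrt d\,Le_0/\mu$. The neighborhood thus grows like $\sqrt d$, compared with the $d^{4/3}$ reported in [8].

## 5. Two examples

These examples justify the two qualifications in Corollary 3. The convergence proof does not use them. In both, $\omega=0$ and $f_{\inf}=0$.

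**The square is needed.** Let $f(x)=\sum_{i=1}^d\varphi(x^{(i)})$ with $\varphi(t)=\frac12(t^2+t_+^2)$ and $t_+=\max(t,0)$, and use exact gradients. Then $L=2$ and $\mu=1$. For $v\sim\mathcal N(0,1)$,

$$\mathbb E\,\varphi'(t+\zeta v)\ge t+\mathbb E[(t+\zeta v)\mathbf 1_{v>0}]=\frac{3t}2+\frac\zeta{\sqrt{2\pi}}\ge\frac32\Big(t+\frac\zeta4\Big).$$

Each coordinate $t_k$ of $x_k$ therefore satisfies

$$\mathbb E\,t_{k+1}+\tfrac\zeta4\le\big(1-\tfrac{3\gamma}2\big)\big(\mathbb E\,t_k+\tfrac\zeta4\big).$$

Start every coordinate at $-\zeta/4$. For any $\gamma\le1/L$ and all $k$, we get $\mathbb E\,t_k\le-\zeta/4$, and hence

$$\mathbb E f(x_k)\ge d\zeta^2/32=B/128.$$

This exceeds $\beta/\mu=\zeta(d+3)^{3/2}$ when $L\zeta>64(d+3)^{3/2}/d$. In that case (8) with $b=\beta$ fails for small $\varepsilon$. So the range in Corollary 3 is optimal up to a factor of $128$ in every dimension.

**The constant in (9) is not absolute.** Let $d=1$ and $f(x)=\mu x^2/2$ with $L=\mu\le1$ and $f(x_0)=1$. Let $\nabla f(x;\xi)=\mu x+\xi$ with $\xi\sim\mathcal N(0,1)$. For $\gamma\le1/L$ and $q=(1-\gamma\mu)^{2k}$, summing the variances gives

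$$\mathbb Ef(x_k)=q+(1-q)\frac{\gamma(1+\mu^2\zeta^2)}{2(2-\gamma\mu)}\ge q+(1-q)\frac\gamma4.$$

Take $\varepsilon\le1/32$, and take $\zeta$ so small that $\max(\beta,\beta^2)\le\mu\varepsilon$. Either version of (8) then requires $\mathbb Ef(x_k)\le2\varepsilon$, which forces $q\le2\varepsilon$ and $\gamma\le16\varepsilon$. Now $\gamma\mu\le\frac12$, so $q\ge e^{-4\gamma\mu k}$ and

$$k\ge\frac1{64\mu\varepsilon}\log\frac1{2\varepsilon}.$$

This matches (7) up to an absolute constant, whereas the expression inside (9) is at most $3/\varepsilon$.

## 6. Discussion and Conclusion

Our proof shares the descent inequality, one Gaussian identity and the PL recursion with [8]. It drops three other components:

- the smoothed functions $f_\zeta,\hat f_\zeta,\omega_\zeta$, and the fact that the oracle is unbiased for $\nabla f_\zeta$;
- the imported estimate of $\|\nabla\hat f_\zeta-\nabla\hat f\|$ [8, Proposition 2], or its substitute from [2];
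- the variance estimate for $\nabla f(x+\zeta u)$, proved with a second Gaussian vector [8, Lemma 4].

In the earlier arguments, the displacement of $\nabla\hat f$ is paid for twice, once as bias and once as variance. With (5) it is paid for once, directly by (1). This is why the proof is shorter, and also why $dL^2\zeta^2$ disappears from the iteration count. The price is the restriction $\gamma\le1/(2L)$, which is harmless because the theorem asks only for some $\gamma\le1/L$.

## References

[1] Ahmad Ajalloeian and Sebastian U. Stich. On the convergence of SGD with biased gradients. *arXiv:2008.00051*, 2020.

[2] Albert S. Berahas, Liyuan Cao, Krzysztof Choromanski, and Katya Scheinberg. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. *Foundations of Computational Mathematics*, 22(2):507–560, 2022.

[3] Albert S. Berahas, Liyuan Cao, and Katya Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. *arXiv:2610.41086*, 2026.

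[4] Chi Jin, Lydia T. Liu, Rong Ge, and Michael I. Jordan. On the local minima of the empirical risk. In *Advances in Neural Information Processing Systems*, 2018.

[5] Hamed Karimi, Julie Nutini, and Mark Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In *ECML PKDD*, 2016.

[6] Hamed Karimi, Julie Nutini, and Mark Schmidt. The Polyak–Łojasiewicz paper: A 10-year retrospective. *arXiv:2611.17745*, 2026.

[7] Horia Mania, Xinghao Pan, Dimitris Papailiopoulos, Benjamin Recht, Kannan Ramchandran, and Michael I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *arXiv:1507.06970*, 2015.

[8] Konstantin Mishchenko and Sebastian U. Stich. Noise injection irons out local minima and saddle points. In *OPT2023: 15th Annual Workshop on Optimization for Machine Learning*, 2023.

[9] Yurii Nesterov and Vladimir Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17(2):527–566, 2017.

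[10] Boris T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3(4):864–878, 1963.

[11] Charles M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9(6):1135–1151, 1981.

[12] Sebastian U. Stich and Sai Praneeth Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. *arXiv:1909.05350*, 2019.

[13] Harsh Vardhan and Sebastian U. Stich. Tackling benign nonconvexity with smoothing and stochastic gradients. *arXiv:2202.09052*, 2022.

## Appendix A. Proof of Theorem 2

**Proof** Condition on $x_k$. Put $a=\nabla\hat f(x_k)$ and write $x_{k+1}=x_k-\gamma(p+n)$ as in (5). The first bracket in $n$ has mean zero given $y$. The second is a function of $y$ of norm at most $e_1$, minus its mean. Hence

$$\mathbb E\,n=0,\qquad\mathbb E\|n\|^2\le\sigma^2+e_1^2=V.$$

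By (1) and Lemma 1,

$$\tfrac12\mathbb E\|p-a\|^2\le L^2\zeta^2\,\mathbb E\|u_k\|^2+\|m\|^2\le\mu B.$$

Now use (2), the bound $\frac12\|p+n\|^2\le\|p\|^2+\|n\|^2$, and $L\gamma\le\frac12$:

$$\begin{aligned}\hat f(x_{k+1})-\hat f(x_k)&\le-\gamma\langle a,p+n\rangle+\tfrac\gamma2\|p\|^2+L\gamma^2\|n\|^2\\&=-\tfrac\gamma2\|a\|^2+\tfrac\gamma2\|p-a\|^2-\gamma\langle a,n\rangle+L\gamma^2\|n\|^2.\end{aligned}$$

Take expectations, first given $x_k$ and then over $x_k$. By (3) and $L\gamma V\le\mu\varepsilon/2$, the gap $r_k=\mathbb E[\hat f(x_k)-\hat f_{\inf}]$ satisfies

$$r_{k+1}\le(1-\gamma\mu)\,r_k+\gamma\mu\big(B+\tfrac\varepsilon2\big).\tag{10}$$

So $r_k\le e^{-\gamma\mu k}\Delta+B+\frac\varepsilon2$, which is at most $B+\varepsilon$ for $k$ as in (7). Since $|f-\hat f|\le e_0$, we have $\mathbb E[f(x_k)-f_{\inf}]\le r_k+2e_0$. ■

## Appendix B. Proof of Corollary 3

**Proof** In both cases $\delta=(b-dL^2\zeta^2)/\mu$ is positive. For $b=\beta^2$ this follows from $(d+3)^3>4d$, and for $b=\beta$ it is the assumed bound on $L\zeta$. Theorem 2 with accuracy $\varepsilon+\delta$ then gives (8) for all

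$$k\ge\frac{2L}\mu\log_+\frac{2\Delta}\varepsilon+\Big(\frac2\mu\log_+\frac{2\Delta}\delta\Big)\frac L\mu\,\frac{\sigma^2+e_1^2}\varepsilon,$$

where $\log_+=\max(\log,0)$. This threshold is within (9). ■

## Appendix C. Decreasing stepsizes

Decreasing stepsizes are the standard way to remove the logarithm from the noise term; see [6] for the PL setting. Here they need nothing beyond (10).

Set $D_0=\Delta$, $\gamma_k=\gamma(D_k)$ and $D_{k+1}=(1-\gamma_k\mu/2)D_k$. Applying (10) with $\varepsilon=D_k$ shows by induction that $r_k\le B+D_k$. The strictly decreasing function $\Phi(D)=\frac V{\mu D}-\log D$ satisfies

$$\Phi(D_{k+1})-\Phi(D_k)\ge\frac{\gamma_k\mu}2\Big(\frac V{\mu D_k}+1\Big)=\frac\mu{4L},$$

because $\frac1{1-t}\ge1+t$ and $-\log(1-t)\ge t$ for $0\le t<1$. Hence $\Phi(D_k)\ge\frac{k\mu}{4L}-\log\Delta$. It follows that $D_k\le\varepsilon$, and so $\mathbb E[f(x_k)-f_{\inf}]\le\varepsilon+B+2e_0$, whenever

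$$k\ge\frac{4L}\mu\Big(\log\frac\Delta\varepsilon+\frac{\sigma^2+e_1^2}{\mu\varepsilon}\Big).$$
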